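# Universality and Hardness of the HyperCube Objective on Latin Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The HyperCube model factorizes an operation table on $n$ symbols through $n\times n$ matrices. Its optimal cost is $3n^2$ on group tables, and has been proposed as a measure of algebraic complexity for other tables. We show that this measure is intractable once associativity is allowed to fail by a sign. The main step is a universality theorem. Given a rational three-tensor with entries in $[-1,1]$, we construct a Latin square, associative up to sign, whose optimal cost at unbounded width encodes that of the tensor to accuracy $\varepsilon$. The construction takes time polynomial in the input size and $1/\varepsilon$. For fully observed squares of this kind, we deduce that the optimal cost at the model's own width $n$ is NP-hard to estimate within additive error $n^{2+c_0}$, for a small absolute constant $c_0>0$. At unbounded width no algorithm achieves this error. These are worst-case results, and they do not exclude constant-factor approximation.

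## 1. Introduction

A differentiable objective that detects algebraic structure would allow continuous optimization to replace a search over discrete rules. Such an objective is most useful if its optimum can also be found on data that satisfy the rules imperfectly.

Huh (2025) introduced the HyperCube objective for this purpose. Huh and Jeong (2025) proved, assuming their Perfect Alignment Conjecture, that on a group of order $n$ its minimum is $3n^2$ and is attained only by the regular representation, up to unitary equivalence. Huh, Horesh and Jeong (2025) removed the assumption. They also showed that every Latin square not isotopic to a group has optimal cost strictly above $3n^2$, and they call this cost the *algebraic complexity* of the table. Huh (2026) presents it as a way around combinatorial search. These works do not determine the cost of a non-group square, or whether it can be computed efficiently.

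In this paper, we show that the exact evaluation of the optimum has no tractable extension even to operations that are associative up to sign, unless P = NP. Such operations encode the HyperCube problem of every real tensor, with polynomial overhead (Theorem 6). At width $n$, their optimal cost is NP-hard to estimate within an error $n^{2+c_0}$, which for large $n$ exceeds the entire optimal cost of a group table (Theorem 10). At unbounded width the same task is uncomputable, and no computable width suffices to approach the infimum (Theorem 11). For groups, in contrast, width $n$ is already optimal.

The closest hardness results concern the spectral and nuclear norms of arbitrary tensors (Hillar and Lim, 2013; Friedland and Lim, 2018) and unrestricted optimization over matrix moments (Ji et al., 2020; Goldbring and Hart, 2020). They do not apply directly. Here the objective is fixed, the factors may be unbounded and noncommuting, and the only input is a complete Latin square. We use the theorem MIP\* = RE of Ji et al. (2020) for Theorem 11 only. Other borrowed ideas are credited where they appear.

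## 2. Setup and notation

On $d\times d$ complex matrices, write $\tau=\frac1d\operatorname{Tr}$, $\langle X,Y\rangle=\tau(X^\dagger Y)$ and $\|X\|^2=\langle X,X\rangle$. The operator norm is $\|\cdot\|_{\rm op}$, and $|\cdot|$ is the Euclidean norm of an array of scalars. A *factorization of width $d$* of a three-tensor $T$ consists of $d\times d$ matrices with

$$\tau(A_aB_bC_c)=T_{abc}\qquad\text{for all }a,b,c.$$

Its cost is

$$\mathcal H=\|AB\|^2+\|BC\|^2+\|CA\|^2,\qquad \|AB\|^2:=\sum_{a,b}\|A_aB_b\|^2=\tau\Big(\sum_aA_a^\dagger A_a\sum_bB_bB_b^\dagger\Big).\tag{1}$$

Let $\mathcal H_d(T)$ be the infimum of the cost at width $d$, and let $\mathcal H_\infty=\inf_d\mathcal H_d$.

A quasigroup $Q$ of order $n$ is an operation whose table is a Latin square. Its Cayley tensor is $(\delta_Q)_{abc}=\mathbf 1\{a\circ b=c\}$. We put $\mathcal H_d(Q)=\mathcal H_d(\delta_Q)$ and $h_d(Q)=\mathcal H_d(Q)/(3n^2)$. The problem of Huh and Jeong (2025) is the case $d=n$. Algorithms receive $Q$ as its full table.

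A **sign-twisted group** is a quasigroup $\Gamma\times\{\pm1\}$ with

$$(g,s)\circ(g',s')=(gg',\,ss'\sigma(g,g')),$$

where $\Gamma$ is a finite group and $\sigma:\Gamma^2\to\{\pm1\}$ is arbitrary. The sixteen signed octonion units are an example.

Define $N(T)=(\mathcal H_\infty(T)/3)^{3/4}$. Multiplying $A,B,C$ by scalars with product one, we can make the three terms of (1) equal whenever $T\ne0$. We call such a factorization *balanced*. By AM–GM,

$$N(T)=\inf\big(\|AB\|\,\|BC\|\,\|CA\|\big)^{1/2}.$$

The nuclear norm $\|T\|_*$ is the minimum of $\sum_i|u_i||v_i||w_i|$ over complex decompositions $T=\sum_iu_i\otimes v_i\otimes w_i$. For a tensor of *side* $m$, meaning format $m\times m\times m$, put

$$\nu(T)=m^{-3/2}N(T),\qquad \nu_*(T)=m^{-3/2}\|T\|_*.$$

Thus $h_\infty(Q)^{3/4}=\nu(\delta_Q)$. Between three-tensors, $\otimes$ denotes the Kronecker product, under which $\nu_*$ is submultiplicative.

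**Lemma 1 (Basic Properties)** *Let $T$ have side $m$.*

*(a) $N$ is a norm. It is unchanged by complex conjugation, by padding with zeros, and by a unitary change of basis in any index. Moreover,*
$$\max|T_{abc}|\le N(T)\le\|T\|_*\le\sum|T_{abc}|.$$

*(b) If $d\ge6m^3$, then $\mathcal H_d(T)\le3(1+3m^3/d)\|T\|_*^{4/3}$.*

*(c) $\nu(T\otimes\delta_\Gamma)=\nu(T)$ for every finite group $\Gamma$.*

*(d) $h_n(Q)\le n^{1/3}$ for every quasigroup $Q$ of order $n$.*

**Proof** (a) Homogeneity and the invariances follow from (1). Suppose $T_i$ has a factorization of cost $3N_i^{4/3}$. Form a direct sum in which copies of the $i$th factorization fill a fraction $w_i$ of the dimensions, and scale those copies by $w_i^{-1/3}$. This factorizes $\sum_iT_i$ at cost

$$3\sum_iw_i^{-1/3}N_i^{4/3}.\tag{2}$$

Letting $w_i\to N_i/\sum_jN_j$ proves the triangle inequality. A rank-one tensor has a width-one factorization of cost $3(|u||v||w|)^{4/3}$, so $N\le\|\cdot\|_*$. The lower bound follows from the inequality $\|XY\|^2+\|YZ\|^2+\|ZX\|^2\ge3|\tau(XYZ)|^{4/3}$, proved for all square matrices by Huh, Horesh and Jeong (2025).

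(b) By Carathéodory's theorem, $T$ is a sum of at most $3m^3$ rank-one tensors whose norms $N_i$ add up to $\|T\|_*$. Choose positive integers $d_i\ge(d-3m^3)N_i/\|T\|_*$ with sum $d$. Apply (2) with $w_i=d_i/d$, and use $(1-x)^{-1/3}\le1+x$ on $[0,\frac12]$.

(c) Tensoring with the regular representation multiplies the cost by $|\Gamma|^2$. Conversely, restrict a factorization of $T\otimes\delta_\Gamma$ to a uniformly random triple $(g,g',gg')$. This factorizes $T$. The three group elements are pairwise independent, so the expected cost is the original cost divided by $|\Gamma|^2$.

(d) Take $A_a=ne_1e_a^\top$, $B_b=((\delta_Q)_{abc})_{a,c}$ and $C_c=e_ce_1^\top$. The three terms of (1) are $n^3,n,n^3$. Now balance them. ∎

## 3. Reduction to Latin Squares

We first replace real entries by signs, then spread the signs over a group table, and finally arrange that width $n$ is enough.

### 3.1. From Real Entries to Signs

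For a function $\phi$ on $G=\mathbb F_2^j$, let $[\phi]$ be the tensor with entries $\phi(x+y+z)$. Expanding in characters gives $[\phi]=\sum_\chi\hat\phi(\chi)\chi^{\otimes3}$. Hence

$$\nu_*([\phi])\le\|\phi\|_{\rm F}:=\sum_\chi|\hat\phi(\chi)|.$$

In particular, $\delta_G=|G|^{-1}\sum_\chi\chi^{\otimes3}$ satisfies $\nu_*(\delta_G)\le1$.

The next construction stores a real number as one Fourier coefficient of a Boolean function, and then amplifies that coefficient. It is related to the pattern matrix method (Sherstov, 2011).

**Lemma 2 (Sign Encoding)** *Let $T$ have side $m$ and rational entries in $[-1,1]$, and let $r\ge1$ be an integer. Put $\lambda=2^{16r-1}m^{-3/2}$ and $e=2^{1-r}m^3$. In time polynomial in the input size and $2^r$, one can construct a $\pm1$ tensor $S$ of side $2^{32r}m$ with*

$$|\nu(S)-2\lambda N(T)|\le2\lambda e,\qquad \nu_*(S)\le2\lambda(\|T\|_*+e).$$

**Proof** Let $R=16r$. Greedily choose generators $v_1,\dots,v_r\in\mathbb F_2^R$ of a linear code of dimension $r$ and distance at least $2r$. This is possible because $2^r$ Hamming balls of radius $2r$ cover at most $2^{10r}<2^R$ points.

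For $v\in\mathbb F_2^R$, define $u_v$ on $H=\mathbb F_2^R\times\mathbb F_2^R$ by

$$u_v(w,w')=(-1)^{\sum_iv(i)w_iw_i'}.$$

Then $u_vu_{v'}=u_{v+v'}$ and $\|u_v\|_{\rm F}=2^{\operatorname{wt}(v)}$, where $\operatorname{wt}$ is Hamming weight. Let $u=u_{\mathbf 1}$. All Fourier coefficients of $u$ equal $\pm2^{-R}$, so $[u]$ and $2^R\delta_H$ differ by an orthogonal map in one index. By Lemma 1,

$$\nu(T\otimes[u])=2\lambda N(T),\qquad \nu_*(T\otimes[u])\le2\lambda\|T\|_*.$$

For each entry $t$ of $T$, choose $g_t:\{\pm1\}^r\to\{\pm1\}$ with mean within $2^{-r}$ of $t$. Set

$$\phi_t=u\cdot g_t(u_{v_1},\dots,u_{v_r})=\sum_{J\subseteq[r]}\hat g_t(J)\,u_{\mathbf 1+\sum_{j\in J}v_j}.$$

For $J\ne\emptyset$, the last subscript has weight at most $R-2r$. Therefore

$$\|\phi_t-tu\|_{\rm F}\le2^{-r}2^R+2^r2^{R-2r}=2^{R-r+1}.$$

Let $S$ be the block tensor whose $(a,b,c)$ block is $[\phi_{T_{abc}}]$. Summing over the $m^3$ blocks gives $\nu_*(S-T\otimes[u])\le m^{3/2}2^{R-r+1}=2\lambda e$. Both claims follow from the triangle inequality. ∎

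### 3.2. From Signs to a Table

A Latin square has only one nonzero entry for each pair $(a,b)$, whereas $S$ is dense. The following lemma shows that this sparsity can be imposed while almost preserving $\nu$. Its use of the large singular values of Fourier coefficients follows Gowers and Hatami (2017).

**Lemma 3 (Lifting)** *Let $S$ be a $\pm1$ tensor of side $M\ge16$, and let $G=\mathbb F_2^j$. Suppose that $\ell:G\to[M]$ has fibers $G_a$ of equal size, and that $\mu_a(\chi):=\mathbb E_{x\in G_a}\chi(x)$ satisfies*

$$|\mu_a(\chi)|\le\kappa:=M^{-99}\qquad\text{for all }a\text{ and all }\chi\ne1.\tag{3}$$

*Then $F_{xyz}=S_{\ell(x)\ell(y)\ell(z)}\mathbf 1\{x+y=z\}$ satisfies*

$$\nu(S)-1\le\nu(F)\le\nu(S),\qquad \nu_*(F)\le\nu_*(S).$$

**Proof** Given a factorization of $S$, use the slices $A_{\ell(x)}\otimes\rho(x)$, $B_{\ell(y)}\otimes\rho(y)$ and $C_{\ell(z)}\otimes\rho(z)$, where $\rho$ is the regular representation of $G$. This proves $\nu(F)\le\nu(S)$. Similarly, each rank-one term of $S$ lifts to an average over $\chi$ of rank-one terms with the same normalized norm. This proves the nuclear bound.

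For the lower bound, take a nearly optimal balanced factorization of $F$, and put $K=\mathbb E_{x,y}\|A_xB_y\|^2$. Since $\nu(F)\le\nu(S)\le M^{3/2}$, we may assume

$$K^{3/4}\le\nu(F)+\tfrac12,\qquad K\le2M^2.$$

Define $\hat A_{a\chi}=\mathbb E_{x\in G_a}\chi(x)A_x$, and likewise $\hat B,\hat C$. By orthogonality of characters,

$$\Phi_{abc}:=\sum_\chi\tau(\hat A_{a\chi}\hat B_{b\chi}\hat C_{c\chi})=M^3\,\mathbb E_{x,y}\big[\mathbf 1\{x\in G_a,\,y\in G_b,\,x+y\in G_c\}\,\tau(A_xB_yC_{x+y})\big].$$

For our factorization this equals $S_{abc}\sum_\chi\mu_a(\chi)\mu_b(\chi)\mu_c(\chi)$. Since $\sum_\chi\mu_a(\chi)^2=M$, we get $|\Phi_{abc}-S_{abc}|\le\kappa M$.

*1. Bounding the factors.* Let $L=M^{16}$, and let $P$ be the spectral projection of $\mathbb E_xA_xA_x^\dagger$ onto $(L,\infty)$. Since $LP\preceq\mathbb E_xA_xA_x^\dagger$, we have $\mathbb E_z\|C_zP\|^2\le K/L$. Replacing $A_x$ by $(I-P)A_x$ therefore changes $\Phi_{abc}$ by at most

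$$M^3\,\mathbb E_{x,y}\|A_xB_y\|\,\|C_{x+y}P\|\le M^3K/\sqrt L\le2M^{-3}.$$

Both $\mathbb E A_xA_x^\dagger$ and $\mathbb E A_x^\dagger A_x$ decrease in the semidefinite order, so no term of (1) increases. Perform this operation successively on both sides of all three families, keeping the same notation. All six mean Gram matrices are then at most $LI$, and each $\Phi_{abc}$ has changed by at most $12M^{-3}$.

Put $\Lambda=M^2L=M^{18}$ and $\alpha_a=\mathbb E_{x\in G_a}A_x^\dagger A_x$. Parseval's identity gives

$$\sum_\chi\hat A_{a\chi}^\dagger\hat A_{a\chi}=M\alpha_a\preceq\Lambda I.\tag{4}$$

The same bound holds with the adjoint on the other side, and for $B$ and $C$.

*2. Removing small singular values.* Let $\theta=M^{-21}$. Obtain $X_{a\chi},Y_{b\chi},Z_{c\chi}$ from $\hat A_{a\chi},\hat B_{b\chi},\hat C_{c\chi}$ by setting every singular value below $\theta$ to zero. Put

$$S'_{abc}=\sum_\chi\tau(X_{a\chi}Y_{b\chi}Z_{c\chi}).$$

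By (4) and Cauchy–Schwarz, each of the three replacements changes the sum by at most $\theta\Lambda=M^{-3}$. Altogether $|S'_{abc}-S_{abc}|\le16M^{-3}$, so $\nu(S-S')\le16M^{-3/2}\le\frac14$.

*3. An approximate Bessel inequality.* We now remove the factor $M$ in (4). Fix $a$ and write $X_\chi=X_{a\chi}$. Let $D_x=A_x-\sum_\chi\chi(x)X_\chi$. Expanding $\mathbb E_{x\in G_a}D_x^\dagger D_x\succeq0$ and using $\hat A_{a\chi}^\dagger X_\chi=X_\chi^\dagger X_\chi$ gives

$$\sum_\chi X_\chi^\dagger X_\chi\preceq\alpha_a+E_a,\qquad E_a=\sum_{\chi\ne\psi}\mu_a(\chi\psi)X_\chi^\dagger X_\psi.$$

Let $P_\chi$ project onto the range of $X_\chi^\dagger$. Then $\sum_\chi P_\chi\preceq\theta^{-2}\Lambda I$. For any matrix $D$,

$$|\tau(E_aD)|\le\kappa\Big(\sum_{\chi,\psi}\|X_\chi^\dagger X_\psi\|^2\Big)^{1/2}\Big(\sum_{\chi,\psi}\|P_\psi DP_\chi\|^2\Big)^{1/2}\le\kappa\Lambda^2\theta^{-2}\|D\|_{\rm op}.$$

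The same argument compares $\sum_\psi Y_{b\psi}Y_{b\psi}^\dagger$ with $\beta_b=\mathbb E_{y\in G_b}B_yB_y^\dagger$. Applying the two comparisons in turn yields

$$\sum_{\chi,\psi}\|X_{a\chi}Y_{b\psi}\|^2\le\tau(\alpha_a\beta_b)+2\kappa\Lambda^3\theta^{-2}=\tau(\alpha_a\beta_b)+2M^{-3}.\tag{5}$$

The average of $\tau(\alpha_a\beta_b)$ over $a,b$ is at most $K$. The two cyclic analogues hold as well.

*4. Reassembly.* Taking direct sums over $(x,y)\in G^2$, set

$$A'_a=\bigoplus\sum_\chi\chi(x)X_{a\chi},\qquad B'_b=\bigoplus\sum_\chi\chi(y)Y_{b\chi},\qquad C'_c=\bigoplus\sum_\chi\chi(x+y)Z_{c\chi}.$$

These matrices factorize $S'$. Since $x,y,x+y$ are pairwise independent, $\|A'_aB'_b\|^2$ equals the left side of (5), and similarly for the other two products. Hence

$$\nu(S')\le(K+2M^{-3})^{3/4}\le K^{3/4}+\tfrac14.$$

Together with Step 2, this gives $\nu(S)\le\nu(F)+1$. ∎

**Lemma 4 (Explicit Labels)** *Let $M$ be a power of two, and let $q=2^j\ge4M^{200}$ with $j$ odd. On the additive group of $\mathbb F_q$, let $\ell(x)$ consist of the first $\log_2M$ binary coordinates of $x^3$. Then $\ell$ has equal fibers and satisfies (3).*

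**Proof** Cubing is a bijection because $j$ is odd, so the fibers are equal. Let $\chi\ne1$, and expand the indicator of $G_a$ in characters of $x^3$. This writes $\mu_a(\chi)$ as a signed sum of fewer than $M$ terms $\mathbb E_x(-1)^{\operatorname{tr}(ux^3)}\chi(x)$ with $u\ne0$, where $\operatorname{tr}$ is the trace to $\mathbb F_2$.

The square of such a term is at most the fraction of $y$ for which $\operatorname{tr}(ux^2y+uxy^2)$ vanishes for all $x$. These $y$ satisfy $uy=u^2y^4$, so there are at most four. Thus $|\mu_a(\chi)|\le2M/\sqrt q\le M^{-99}$. ∎

### 3.3. Returning to Width $n$

**Lemma 5 (Gaining Width)** *Let $Q_0$ be a quasigroup of order $n_0\ge4$, let $p>n_0^4$ be prime, and let $\Gamma$ be the affine group of $\mathbb F_p$. The direct product $Q=Q_0\times\Gamma$, of order $n=n_0p(p-1)$, satisfies*

$$h_\infty(Q)^{3/4}=\nu(\delta_{Q_0}),\qquad h_n(Q)^{3/4}\le\nu_*(\delta_{Q_0})+1.$$

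**Proof** The equality is Lemma 1(c). The group $\Gamma$ has $p-1$ one-dimensional representations and one irreducible representation of dimension $p-1$. For each irreducible unitary representation $\pi$, choose a factorization of $\delta_{Q_0}$ of width $n_0\dim\pi$, and form

$$A_a\otimes\pi(g),\qquad B_b\otimes\pi(g'),\qquad C_c\otimes\pi(g'')^\dagger.$$

The direct sum over $\pi$ has width $n$. It factorizes $\delta_Q$, because $\sum_\pi(\dim\pi)\operatorname{Tr}\pi$ is the regular character. Comparing costs,

$$h_n(Q)\le(1-1/p)\,h_{n_0(p-1)}(Q_0)+h_{n_0}(Q_0)/p.$$

By Lemma 1(b) and (d), this is at most $(1+3n_0^{-2})\nu_*(\delta_{Q_0})^{4/3}+n_0^{1/3}/p$. Since $\nu_*(\delta_{Q_0})\le n_0^{1/2}$, it is at most $\nu_*(\delta_{Q_0})^{4/3}+1$. ∎

Combining the three steps gives the main reduction.

**Theorem 6 (Universality)** *There is an absolute constant $C_0$ with the following property. Let $T$ have side $m$ and rational entries in $[-1,1]$, and let $0<\varepsilon\le1$ be rational. In deterministic time polynomial in the input size and $1/\varepsilon$, one can construct an integer $\lambda\ge\varepsilon^{-2}$ and a sign-twisted group $Q$ of order $n\in[1/\varepsilon,(2m/\varepsilon)^{C_0}]$ such that*

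$$\big|h_\infty(Q)^{3/4}-\lambda N(T)\big|\le\lambda\varepsilon,\qquad h_n(Q)^{3/4}\le\lambda(\|T\|_*+\varepsilon).$$

**Proof** Pad $T$ so that $m$ is a power of four. Apply Lemma 2 with the least $r$ satisfying $2^r\ge4m^3/\varepsilon$. Then $e\le\varepsilon/2$, and $\lambda$ is an integer with $\lambda\ge4\varepsilon^{-2}$. Lift $S$ to $F$ by Lemmas 3 and 4, using the least admissible $q$.

Let $Q_0$ be the sign-twisted group over $G$ with $\sigma(x,y)=F_{x,y,x+y}$. Then

$$\delta_{Q_0}=\tfrac12\,\delta_G\otimes(1,1)^{\otimes3}+\tfrac12\,F\otimes(1,-1)^{\otimes3}.$$

Neither rank-one factor changes $\nu$ or $\nu_*$. The triangle inequality and Lemma 3 give

$$\big|\nu(\delta_{Q_0})-\tfrac12\nu(S)\big|\le1,\qquad \nu_*(\delta_{Q_0})\le\tfrac12\nu_*(S)+\tfrac12.$$

Apply Lemma 5 with a prime $p\in(n_0^4,2n_0^4]$. The product $Q$ is again a sign-twisted group. In each claimed inequality the total error is at most $\lambda e+2\le\lambda\varepsilon$. The numbers $2^r,M,q,p,n$ are polynomially bounded in $2m/\varepsilon$, so the field and the prime can be found by exhaustive search. ∎

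From now on put $c_0=1/(2C_0)$. If $\varepsilon\le1/(2m)$, then $n^{c_0}\le1/\varepsilon\le\lambda\varepsilon$. Since $|x^{3/4}-y^{3/4}|\le|x-y|^{3/4}$ for $x,y\ge0$, it follows that

$$\text{an error of at most }3n^{2+c_0}\text{ in }\mathcal H_d(Q)\text{ changes }h_d(Q)^{3/4}\text{ by at most }\lambda\varepsilon.\tag{6}$$

## 4. Hardness beyond Groups

It remains to find tensors on which $N$ is hard to compute. We do this by encoding quadratic equations in the dual norm.

### 4.1. Equations in the Dual Norm

A **system** in $k$ variables is a finite list of equations $\sum_{b,c}R_{bc}x_bx_c=0$, each given by a nonzero integer matrix $R$. An *assignment* consists of Hermitian unitaries $x_1=I,x_2,\dots,x_k$ of a common dimension. Its *defect* is

$$\max_R\ \Big\|\sum_{b,c}R_{bc}x_bx_c\Big\|\Big/|R|.$$

Let $\Delta$ be the infimum of the defect over all dimensions and assignments.

Let $\Pi$ be the orthogonal projection on $\mathbb R^{k\times k}$ whose kernel is spanned by the matrices $R$, $E_{bb}-E_{11}$ and $E_{b1}-E_{1b}$, where the $E_{bc}$ are matrix units. It is rational and computable in polynomial time. Fix a rational $0<\eta\le1$, and put $t=\eta/k$. Define a tensor $W$, with first index in $\{0\}\cup[k]^2$, by

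$$W_{0bc}=\mathbf 1\{b=c\},\qquad W_{abc}=t\,\Pi_{a,(b,c)}\quad(a\in[k]^2).$$

With the pairing $W\cdot T=\sum W_{abc}T_{abc}$, its dual norm is

$$N^*(W)=\sup\Big\{\Big|\sum W_{abc}\tau(A_aB_bC_c)\Big|:\ \|AB\|,\|BC\|,\|CA\|\le1\Big\}.$$

For block matrices with $d\times d$ blocks, we keep the normalization $\frac1d\operatorname{Tr}$. The projections $\Pi$ and $\Pi^\perp=1-\Pi$ act on the block indices. Thus

$$\Big\|\sum R_{bc}Z_{bc}\Big\|\le|R|\,\|\Pi^\perp Z\|\qquad\text{for }R\in\ker\Pi.\tag{7}$$

**Lemma 7 (Completeness)** *If $\Delta=0$, then $N^*(W)^2\ge1+t^2$.*

**Proof** Given an assignment, put $B_b=C_b=x_b/\sqrt k$ and $X=[x_bx_c/k]$, so that $\|X\|=1$. Take $A_0=I/\sqrt{1+t^2}$ and $A_a=t(\Pi X)_a^\dagger/\sqrt{1+t^2}$. The three constraints hold, and the value is $(1+t^2\|\Pi X\|^2)/\sqrt{1+t^2}$. As the defect tends to zero, $\|\Pi X\|$ tends to one. ∎

**Lemma 8 (Rigidity)** *If $N^*(W)^2>1+t^2(1-\eta)$, then $\Delta\le81k^4\sqrt\eta$.*

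**Proof** Choose admissible $A,B,C$ whose value $f$ satisfies $|f|^2>1+t^2(1-\eta)$. After a small rescaling and perturbation, $\beta=\sum B_bB_b^\dagger$ and $\gamma=\sum C_c^\dagger C_c$ are invertible. A unitary gauge transformation makes both diagonal, with entries $\beta_i$ and $\gamma_j$. Put

$$V_b=\beta^{-1/2}B_b,\qquad V'_c=\gamma^{-1/2}C_c^\dagger,\qquad Y_{bc}=V_bV_c'^\dagger,\qquad X_{bc}=B_bC_c=\beta^{1/2}Y_{bc}\gamma^{1/2}.$$

Write $Y_0=\sum_bY_{bb}$ and $X_0=\sum_bX_{bb}$, and regard $V,V'$ as block columns. Since $\sum V_bV_b^\dagger=\sum V'_cV_c'^\dagger=I$, we have

$$\|V\|=\|V'\|=1,\qquad \|V\|_{\rm op},\|V'\|_{\rm op}\le\sqrt k,\qquad \|Y_0\|_{\rm op}\le1,\qquad \|Y\|^2\le k.$$

Let $Y(i,j)\in\mathbb C^{k\times k}$ collect the $(i,j)$ entries of the blocks of $Y$. The same identities give $\sum_j|Y(i,j)|^2\le k$ and $\sum_i|Y(i,j)|^2\le k$.

*1. Eliminating $A$.* Define

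$$\omega_{ij}=\frac{2\beta_i\gamma_j}{\beta_i+\gamma_j},\qquad \|Z\|_\omega^2=\frac1d\sum_{i,j}\omega_{ij}|Z(i,j)|^2.$$

We have $\frac1d\sum_{a,i,j}\frac{\beta_i+\gamma_j}2|A_a(j,i)|^2=\frac12(\|AB\|^2+\|CA\|^2)\le1$. Cauchy–Schwarz therefore gives

$$1+t^2(1-\eta)<\|Y_0\|_\omega^2+t^2\|Y\|_\omega^2-t^2\|\Pi^\perp Y\|_\omega^2.\tag{8}$$

Since $\omega_{ij}\le\sqrt{\beta_i\gamma_j}$, we also have $\|Y_0\|_\omega^2\le\langle Y_0,X_0\rangle$ and $\|Y\|_\omega^2\le\langle Y,X\rangle\le\sqrt k$.

*2. Using the rank of $X$.* The block matrix $X$ has rank at most $d$, and $\|X\|\le1$. Let $P$ project onto the range of $X^\dagger$, and put $D=(I_k\otimes Y_0)P$. Then $\|D\|\le1$ and $\langle D,X\rangle=\langle Y_0,X_0\rangle$, so $\langle Y_0,X_0\rangle\le1$. Hence (8) implies

$$\|Y\|_\omega^2\ge1-\eta,\qquad \langle Y_0,X_0\rangle\ge1-t^2\sqrt k.\tag{9}$$

In particular $\|X-D\|^2\le2t^2\sqrt k$, so $\|Y\|\,\|X-D\|\le2\eta$. For every $d\times d$ orthogonal projection $E$,

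$$|\langle(I_k\otimes E)Y,D\rangle|\le\|(I_k\otimes Y_0^\dagger E)V\|\,\|PV'\|\le\|EY_0\|.\tag{10}$$

Taking $E=I$, we find that the first two terms on the right of (8) sum to at most

$$\langle D+t^2Y,X\rangle\le\|D+t^2Y\|\le(1+2t^2+t^4k)^{1/2}\le1+t^2+t^2\eta.$$

Therefore $\|\Pi^\perp Y\|_\omega^2\le2\eta$.

*3. Removing the weights.* Equations (9) and (10) give $1-\eta\le\langle Y,X\rangle\le\|Y_0\|+2\eta$. Thus $\|Y_0\|\ge1-3\eta$.

Now let $E$ project onto the coordinates with $\beta_i\ge1/(8k)$, and put $s=\tau(I-E)$. Since $\omega_{ij}\le2\beta_i$, the other coordinates contribute at most $s/4$ to $\|Y\|_\omega^2$. Hence

$$1-\eta\le s/4+\langle(I_k\otimes E)Y,X\rangle\le s/4+\sqrt{1-s}+2\eta\le1-s/4+2\eta,$$

so $s\le12\eta$. Replacing $(B,C)$ by $(C^\dagger,B^\dagger)$ preserves (9) and $\|X\|\le1$. The same argument thus shows that at most a fraction $12\eta$ of the $\gamma_j$ lie below $1/(8k)$. On all remaining pairs, $\omega_{ij}\ge1/(8k)$. It follows that

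$$\|\Pi^\perp Y\|^2\le8k\cdot2\eta+24k\eta=40k\eta.$$

*4. Rounding.* Expanding the square gives $\sum_b\|V_b-Y_0V'_b\|^2=1-\|Y_0\|^2\le6\eta$. So $VV^\dagger$ is within $\sqrt{6k\eta}$ of $Y(I_k\otimes Y_0^\dagger)$, and

$$\|\Pi^\perp(VV^\dagger)\|\le\zeta:=9\sqrt{k\eta}.$$

Apply (7) to $E_{bb}-I_k/k$ to get $\|V_bV_b^\dagger-I/k\|\le\zeta$. Since $V_b$ is square, polar decomposition gives a unitary $U_b$ with $\|V_b-U_b/\sqrt k\|\le\sqrt k\,\zeta$. Each block of $VV^\dagger$ is then within $2\sqrt k\,\zeta$ of $U_bU_c^\dagger/k$. Consequently,

$$\|\Pi^\perp[U_bU_c^\dagger]\|\le3k^{5/2}\zeta=27k^3\sqrt\eta=:\xi.$$

Replace $U_b$ by $U_bU_1^\dagger$. This preserves the products and makes $U_1=I$. By (7), $\|U_b-U_b^\dagger\|\le\sqrt2\,\xi$. Rounding the eigenvalues of $U_b$ to the nearest sign gives a Hermitian unitary $x_b$ with $\|U_b-x_b\|\le\xi$. By (7) again, this assignment has defect at most $\xi+2k\xi\le81k^4\sqrt\eta$. ∎

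### 4.2. The Lower Bounds

The following lemma, proved in Appendix A, supplies the systems we need.

**Lemma 9 (Hard Systems)**

*(a) From an instance of monotone 1-in-3 SAT, one can compute in polynomial time a system, together with a rational number in $[-1,1]$ for each monomial of degree at most four. If the instance is satisfiable, these numbers are the moments of a distribution on the scalar solutions $x\in\{\pm1\}^k$. Otherwise, $\Delta$ is at least an inverse polynomial in the instance size.*

*(b) From a Turing machine, one can compute a system and a rational $\Delta_0>0$ such that $\Delta=0$ if the machine halts and $\Delta\ge\Delta_0$ otherwise.*

**Theorem 10 (NP-Hardness at Width $n$)** *Given a sign-twisted group $Q$ of order $n$, it is NP-hard to estimate $\mathcal H_n(Q)$ within additive error $n^{2+c_0}$. For every fixed $c_1>0$, it is also NP-hard to estimate it within a factor $1+n^{-c_1}$.*

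**Proof** Monotone 1-in-3 SAT is NP-complete (Schaefer, 1978). Take the system of Lemma 9(a), and choose an inverse polynomial $\eta$ such that unsatisfiability implies $\Delta>81k^4\sqrt\eta$. For $x\in\{\pm1\}^k$, define

$$T(x)_{0bc}=x_bx_c/k,\qquad T(x)_{(b',c')bc}=t\,x_{b'}x_{c'}x_bx_c/k^2.$$

This tensor has rank one and nuclear norm $\sqrt{1+t^2}$. If $x$ solves the system, then $W\cdot T(x)=1+t^2$. Form $T$ by replacing each monomial by its computed number. If $W\cdot T\ne1+t^2$, the instance is unsatisfiable, so assume equality.

In the satisfiable case, $T$ is an average of tensors $T(x)$, and $\|T\|_*\le\sqrt{1+t^2}$. In the unsatisfiable case, Lemma 8 gives

$$N(T)\ge\frac{1+t^2}{\sqrt{1+t^2-t^2\eta}}\ge\sqrt{1+t^2}+g,\qquad g:=t^2\eta/4.$$

Pad $T$ to side $m=k^2+1$, and apply Theorem 6 with an inverse polynomial $\varepsilon\le\min(g/5,1/(2m))$. Since $h_n\ge h_\infty$, the two cases give, respectively,

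$$h_n(Q)^{3/4}\le\lambda\big(\sqrt{1+t^2}+\varepsilon\big),\qquad h_n(Q)^{3/4}\ge\lambda\big(\sqrt{1+t^2}+g-\varepsilon\big).$$

By (6), one additive estimate distinguishes them. For the multiplicative statement, also require $\varepsilon^{c_1}\le g/20$. Then $n^{-c_1}\le g/20$, and one multiplicative estimate distinguishes them. ∎

**Theorem 11 (Uncomputability at Unbounded Width)** *No algorithm estimates $\mathcal H_\infty(Q)$ within additive error $n^{2+c_0}$ for all sign-twisted groups $Q$, where $n=|Q|$. Moreover, for every computable $w:\mathbb N\to\mathbb N$, infinitely many sign-twisted groups satisfy*

$$\min_{d\le w(n)}\mathcal H_d(Q)>\mathcal H_\infty(Q)+n^{2+c_0}.$$

**Proof** Suppose an algorithm achieves even the larger error $3n^{2+c_0}$. By Theorem 6 and (6), after scaling and padding, we can compute $N(T)$ to any precision for every rational tensor $T$.

Since $W$ is real and $N(\operatorname{Re}T)\le N(T)$,

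$$N^*(W)=\max\{W\cdot T/N(T):\ T\text{ real},\ \max|T_{abc}|=1\}.$$

On this set $N\ge1$, and $N$ is 1-Lipschitz in the entrywise $\ell_1$ norm. A finite rational net therefore computes $N^*(W)$ to any precision. Take the system of Lemma 9(b), and choose $\eta$ with $81k^4\sqrt\eta<\Delta_0$. Lemmas 7 and 8 now let us decide whether the machine halts, a contradiction.

For the second claim, we may assume $w(n)\ge n$. If only finitely many $Q$ satisfied the inequality, increasing finitely many values of $w$ would leave none. The infimum $\min_{d\le w(n)}\mathcal H_d(Q)$ is finite and is defined by polynomial conditions. Tarski's decision procedure computes it within error one. This would estimate $\mathcal H_\infty(Q)$ within $3n^{2+c_0}$. ∎

## 5. Conclusion and Future Work

On group tables, the HyperCube optimum has a closed form and is attained at width $n$. Allowing arbitrary signs makes the problem approximately as general as the HyperCube problem for all real tensors. The optimum at width $n$ becomes NP-hard to estimate, and the width needed to approach the unrestricted infimum has no computable bound. Deciding whether a Latin square attains $3n^2$ remains easy, since that amounts to testing isotopy to a group.

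The constant $c_0$ is very small, and we have not optimized it. The relative gaps in our reductions tend to zero, so constant-factor approximation remains open. It is also open whether hardness persists for squares that differ from a group table in a vanishing fraction of their cells.

## Appendix A. Construction of the Hard Systems

For part (a), we hide a satisfying assignment from all moments of degree at most four. We use secret sharing as in Ishai et al. (2003), and Tseitin's parity equations on expanders (see Urquhart, 1987). Broadbent and Grilo (2022) used hidden witnesses in a similar way to prove hardness of a marginal problem. The rounding argument follows Kempe et al. (2011).

**Proof of Lemma 9(a)**

*1. The system.* A clause on distinct bits $z_i,z_j,z_l$ has exactly one true bit if and only if

$$z_i+z_j+z_l=1,\qquad z_iz_j=0\qquad\text{over }\mathbb F_2.$$

There are arbitrarily large cubic graphs with edge expansion bounded below by a positive constant (Bollobás, 1988). So there is an absolute integer $K_0\ge1$ such that, in each of these graphs, every cut with at most four edges has a side with at most $K_0$ vertices. Put $L=8K_0+1$, and fix one such graph with at least $L^2$ vertices.

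Replace each bit $z_i$ by the sum of $L$ *shares* $z_{i,1},\dots,z_{i,L}$. For each clause, introduce bits for the products $z_{i,s}z_{j,s'}$. Call the shares and these products *base bits*. Each clause now consists of two affine equations, each involving at most $L^2$ base bits.

For each affine equation, take a fresh copy of the graph. Label distinct vertices by the equation's base bits and all other vertices by zero. Add the equation's constant term to one label. Introduce a bit for each edge, and require the three edge bits at each vertex to sum to its label. Since the graph is connected, these requirements are solvable exactly when the affine equation holds.

Represent each base bit or edge bit $z$ by the variable $(-1)^z$. A vertex requirement becomes $x_ex_{e'}=\pm x_{e''}x_b$, with $b=1$ if the label is constant. A product bit with variable $x''$ is defined by $2x''=1+x+x'-xx'$. Homogenize these equations using $x_1=1$, and add $x_bx_c=x_cx_b$ for all $b\ne c$. Every equation has boundedly many terms and bounded coefficients. The system has a scalar solution exactly when the instance is satisfiable.

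*2. The moments.* Given a satisfying assignment, choose the shares uniformly subject to their sums. Then choose the edge bits uniformly among all solutions, independently in each copy of the graph.

Conditioned on the shares, the edge bits of one copy are uniform on a coset of its cycle space. A product of distinct edge variables therefore has conditional mean zero unless its edges form a cut. If they do, the product is determined by the labels on the smaller side.

So a monomial of degree at most four either has mean zero by this rule, or equals an explicit function of at most $4K_0$ base bits. These depend on at most $8K_0<L$ shares, which are independent and uniform whatever the satisfying assignment is. The mean can thus be computed without knowing the assignment. We output the numbers given by this rule for every instance.

*3. The gap.* Suppose the instance is unsatisfiable, and consider a matrix assignment of defect $\xi\le1$. Put $P_b^\pm=(I\pm x_b)/2$, and sample $s\in\{\pm1\}^k$ with probability $\|P_k^{s_k}\cdots P_1^{s_1}\|^2$. For $J\subseteq[k]$,

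$$\mathbb E\prod_{b\in J}s_b=\tau\big(\mathcal E_k\cdots\mathcal E_1(I)\big),\qquad \mathcal E_b(Z)=\begin{cases}(x_bZ+Zx_b)/2,&b\in J,\\(Z+x_bZx_b)/2,&b\notin J.\end{cases}$$

Each $\mathcal E_b$ is a contraction for $\|\cdot\|$, and $\|x_bx_c-x_cx_b\|\le\sqrt2\,\xi$. If $Z$ is a word of length at most four, then $\mathcal E_b(Z)$ is within $3\xi$ of $Zx_b$ in the first case, and of $Z$ in the second. Reordering such a word changes it by $O(\xi)$. Hence each moment of $s$ of degree at most four is within $O(k\xi)$ of the normalized trace of the corresponding word, in any order.

It follows that $\mathbb E(\sum R_{bc}s_bs_c)^2=O(k\xi)$ for every equation. These sums are integers, and for every outcome $s$ at least one is nonzero. Therefore $1\le O(k\xi)\cdot(\text{number of equations})$. ∎

For part (b), we use MIP\* = RE in the following form (Ji et al., 2020; see also Goldbring and Hart, 2020, Section 3). From a Turing machine, one can compute a finite question set, a rational distribution $\mu$ on pairs of questions, an answer set $[K]$, and a set of losing tuples $(v,w,i,j)$. Consider the infimum of

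$$\sum_{(v,w,i,j)\text{ losing}}\mu(v,w)\,\tau(P_i^vP_j^w)\tag{11}$$

over all finite dimensions and all orthogonal projections satisfying $\sum_iP_i^v=I$ for each $v$. This infimum is $0$ if the machine halts, and at least $\frac12$ otherwise.

**Proof of Lemma 9(b)** Introduce variables $x_i^v$, and write $p_i^v=(1-x_i^v)/2$. Impose the equations

$$\sum_ip_i^v=1,\qquad p_i^vp_j^v=0\ \ (i\ne j),\qquad p_i^vp_j^w=0\ \ \text{for losing tuples with }\mu(v,w)>0.$$

Clearing denominators and homogenizing gives a system. Since $\|PP'\|^2=\tau(PP')$ for projections, halting implies $\Delta=0$.

Suppose the machine does not halt, and an assignment satisfies all the displayed equations within $\xi$ in norm. Fix $v$ and omit it from the notation. Put $Z=\sum_ii\,p_i$. Let $P_i$ be the spectral projection of $Z$ onto the real numbers whose nearest element of $[K]$ is $i$, with ties broken downward. Since $\|(Z-i)p_i\|\le K^2\xi$, we have $\|(I-P_i)p_i\|\le2K^2\xi$. The identity

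$$P_i-p_i=P_i\Big(I-\sum_jp_j\Big)+\sum_{j\ne i}P_i(I-P_j)p_j-(I-P_i)p_i$$

gives $\|P_i-p_i\|\le3K^3\xi$. Thus $\|P_i^vP_j^w\|\le7K^3\xi$ for every losing tuple of positive probability, and (11) is at most $49K^8\xi^2$. Hence $\xi\ge1/(10K^4)$. Dividing by the largest $|R|$ in the system gives a computable positive lower bound on $\Delta$. ∎
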